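# Recovering the partial sum path from the Rosenblatt limit of a sample covariance operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Hilbert space-valued linear process with coefficients $(j+1)^{T-I}$, where the self-adjoint memory operator $T$ has its spectral measure on $(1/4,1/2)$. Under moment and integrability conditions, the normalized partial sums converge to an operator fractional Brownian motion $B$ on $[0,1]$, and the centered, normalized sample covariance operator converges to a Rosenblatt operator $\mathfrak Z$. We ask what one realization of $\mathfrak Z$ reveals about $B$. Suppose that $T$, restricted to the subspace in which the process lives, has at least two points of essential spectrum in $(1/4,1/2)$. Then $\mathfrak Z$ determines the entire path $B$ up to one global sign if $T$ does not commute with the innovation covariance, and up to sign and time reversal if it does. In the first case, for known model parameters, the sample mean and sample covariance asymptotically determine the partial sum process, although both are symmetric functions of the observations. Recovery up to finitely many choices fails in finite dimensions and for constant memory.

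## 1 Introduction

This article asks how much of a long-range dependent sample is retained by the limit of its sample covariance operator. Let $\mathbb H\ne\{0\}$ be a real separable Hilbert space, and let

$$X_n=\sum_{j=0}^\infty (j+1)^{T-I}\varepsilon_{n-j},\qquad n\in\mathbb Z. \tag{1.1}$$

The $\varepsilon_j$ are i.i.d. and centered, with covariance operator $C$. The operator $T$ is self-adjoint, with spectral measure concentrated on $(1/4,1/2)$. Write $\widehat\Gamma_N\doteq N^{-1}\sum_{n=1}^N X_n\otimes X_n$ and $\Gamma_0\doteq\mathrm E\widehat\Gamma_N$, and set

$$B_N(t)\doteq N^{1/2}N^{-T}\int_0^tX_{\lceil Nv\rceil}\,dv,\qquad \mathfrak Z_N\doteq N\,(N^{-T}\otimes N^{-T})(\widehat\Gamma_N-\Gamma_0). \tag{1.2}$$

The partial sum process $B_N$ converges to an operator fractional Brownian motion $B=\{B(t)\}_{t\in[0,1]}$; see Račkauskas and Suquet (2011), Characiejus and Račkauskas (2014) and Düker (2018). Düker and Zoubouloglou (2025, Theorem 3.5) showed that $\mathfrak Z_N$ converges to an $\mathbb H\otimes\mathbb H$-valued Rosenblatt variable $\mathfrak Z$, and that every other fixed lag gives the same limit. This extends the scalar result of Horváth and Kokoszka (2008). Düker, Ruiz-Medina and Zoubouloglou (2026) obtained non-central limits for general nonlinear transformations of Gaussian sequences whose spectral density operators share an eigenbasis.

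These works identify limit laws. Our question concerns the $\sigma$-field generated by the limit, and to our knowledge it has not been raised before. Formally,

$$\mathfrak Z=\int_0^1\big(\dot B(v)\otimes\dot B(v)-\mathrm E\,\dot B(v)\otimes\dot B(v)\big)\,dv .$$

This expression is unchanged when an arbitrary orthogonal transformation of $L^2[0,1]$ acts on the time variable, just as $\widehat\Gamma_N$ is unchanged when the data are permuted. One therefore expects $\mathfrak Z$ to lose most of the path. In finite dimensions the path cannot be recovered, and for $T=aI$ infinitely many independent signs are lost (Proposition 3.4).

Space-varying memory changes the answer. Discard the part of $\mathbb H$ that the process never visits, and assume that $T$ has two points of essential spectrum in $(1/4,1/2)$. Theorem 3.2 shows that the conditional law of $B$ given $\mathfrak Z$ is then uniform on two paths if $TC\ne CT$, and on four paths if $TC=CT$. For example, let $T$ be multiplication on $L^2[0,1]$ by a continuous, strictly monotone function with values in $(1/4,1/2)$. Then $\mathfrak Z$ determines $\pm B$ for every nonzero innovation covariance.

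The closest earlier result that we know comes from random matrix theory. If $T=aI$, the entries of $\mathfrak Z$ can be rescaled to $\sum_k\mu_k(\zeta_{ki}\zeta_{kj}-\delta_{ij})$, with i.i.d. standard normal $\zeta_{ki}$. This is a real analogue of the invariant infinite matrices of Olshanski and Vershik (1996). Najnudel (2021, Theorem 1.3) recovers the rank-one summands of those matrices from the eigenvectors of their minors. The case $T=aI$ of our Theorem 3.1 is the real counterpart of that recovery. For general $T$ the summands are dependent and there is no rotational invariance. It is this dependence that reveals their relative signs.

The proof has three steps.

1. We multiply two entries of $\mathfrak Z$ that share an index and let that index escape to infinity. The weak limit is a new quadratic form in $\dot B$, with a Riesz operator inserted. Since no relation between $T$ and $C$ is assumed, suitable indices are hard to exhibit, and we obtain them from a Fredholm index argument.
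2. We show that two Riesz operators of different orders act irreducibly on the even functions and on the odd functions. This uses the eigenfunction asymptotics of Chigansky and Kleptsyna (2018).
3. When $TC\ne CT$, we read the direction of time from the small-scale behavior of the path.

Section 2 constructs the limits, and Section 3 states the results. Section 4 treats the Riesz operators, Section 5 contains the main proofs, and Section 6 lists what remains open. The index argument and a joint convergence lemma are in the Appendix.

## 2 Preliminaries

### *2.1 Notation and assumptions*

All $\sigma$-fields are completed, and $K$ denotes a constant that may change between lines. For a random element $Y$ of a separable Banach space, $\sigma(\pm Y)$ is the $\sigma$-field generated by the even Borel functions of $Y$. It is also generated by the products $\ell(Y)\ell'(Y)$, where $\ell,\ell'$ run through any countable separating family of continuous linear functionals.

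We write $\mathbb L\doteq L^2[0,1]$ and $(R\varphi)(v)\doteq\varphi(1-v)$. A function $\varphi\in\mathbb L$ is *even* if $R\varphi=\varphi$ and *odd* if $R\varphi=-\varphi$. Functions in $\mathbb L$ are extended by zero, and $\widehat\varphi(\lambda)\doteq\int e^{i\lambda v}\varphi(v)\,dv$. We identify $\varphi\otimes\psi$ with the operator $\langle\psi,\cdot\rangle\varphi$. Euler's gamma function is denoted by $\gamma$.

Let $\Pi$ be the spectral measure of $T$, and put $S\doteq C^{1/2}$ and $\nu(\cdot)\doteq\operatorname{Tr}(S\Pi(\cdot)S)$. We assume the following throughout.

**(A1)** $\Pi((1/4,1/2))=I$, $\ \int\frac{\nu(dt)}{(1-2t)(4t-1)}<\infty$, and $\mathrm E\|\varepsilon_0\|^4<\infty$.

**(A2)** The subspaces $T^kC\mathbb H$, $k\ge0$, span a dense subspace of $\mathbb H$.

The integral condition is that of Düker and Zoubouloglou (2025). Assumption (A2) can always be arranged when $C\neq0$: the process lives in the closed span in question, and we restrict $T$ and $C$ to it. All spectral conditions below refer to this restriction. Put

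$$\Lambda\doteq\{a\in(1/4,1/2):\ \dim\Pi([a-\delta,a+\delta])\mathbb H=\infty\ \text{ for all }\delta>0\}.$$

This is the part of the essential spectrum of $T$ that lies in $(1/4,1/2)$.

For $a\in(1/4,1/2)$, the *Riesz operator* $Q_a$ on $\mathbb L$ is given by

$$Q_a\varphi(x)\doteq\frac{1}{2\gamma(2a)\cos\pi a}\int_0^1|x-y|^{2a-1}\varphi(y)\,dy,\qquad \langle\varphi,Q_a\varphi\rangle=\frac1{2\pi}\int_{\mathbb R}|\widehat\varphi(\lambda)|^2|\lambda|^{-2a}d\lambda .$$

It is positive, injective and Hilbert–Schmidt, and it is norm-continuous in $a$. Let $\{e^a_k\}_{k\ge1}$ be an orthonormal eigenbasis, ordered by decreasing eigenvalue.

### *2.2 The limiting objects*

Let $\mathbb H_\circ$ be the dense subspace of vectors lying in $\Pi([a_1,a_2])\mathbb H$ for some $[a_1,a_2]\subset(1/4,1/2)$. For such a vector $h$ and $u>0$, we have $\|u^{T-I}h\|\le\|h\|\kappa(u)$, where $\kappa(u)\doteq|u|^{a_1-1}+|u|^{a_2-1}$. By scaling,

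$$\int_{\mathbb R}\kappa(v-x)\kappa(v'-x)\,dx\le K|v-v'|^{2a_1-1},\qquad v,v'\in[0,1], \tag{2.1}$$

and the right side is square integrable on $[0,1]^2$. Put $k_h(u)\doteq Su^{T-I}h$ for $u>0$, and $k_h(u)\doteq0$ otherwise. Define

$$J_h:\mathbb L\to\mathfrak H\doteq L^2(\mathbb R;\mathbb H),\qquad J_h\varphi(x)\doteq\int_0^1\varphi(v)k_h(v-x)\,dv .$$

By (2.1), the Schatten norm $\|J_h\|_4=\|J_h^*J_h\|_{\rm HS}^{1/2}$ is finite. The Fourier formula for fractional integrals gives $\widehat{J_h\varphi}=\widehat\varphi F_h$, where

$$F_h(\lambda)\doteq S\gamma(T)|\lambda|^{-T}e^{-i\operatorname{sgn}(\lambda)\pi T/2}h$$

takes values in the complexification of $\mathbb H$. Hence

$$\langle J_g\varphi,J_h\psi\rangle=\frac1{2\pi}\int_{\mathbb R}\widehat\varphi\,\overline{\widehat\psi}\,\rho_{g,h}\,d\lambda,\qquad \rho_{g,h}(\lambda)\doteq\langle F_g(\lambda),F_h(\lambda)\rangle=\overline{\rho_{g,h}(-\lambda)}. \tag{2.2}$$

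The function $w\mapsto Se^{-wT}\gamma(T)h$ is entire. If it vanishes identically, then $ST^k\gamma(T)h=0$ for all $k$, and $h=0$ by (A2). Consequently,

$$h\ne0\quad\Longrightarrow\quad F_h\neq0\text{ a.e., and }J_h\text{ is injective.} \tag{2.3}$$

Let $W$ be an isonormal Gaussian process on $\mathfrak H$, with multiple Wiener–Itô integrals $I_q$. We regard $I_2$ as a linear map on Hilbert–Schmidt operators, so that $I_2(f\otimes f')=W(f)W(f')-\langle f,f'\rangle$. The product formula (Nourdin and Peccati, 2012, Theorem 2.7.10) reads

$$I_2(M)I_2(M')-\mathrm E\,I_2(M)I_2(M')=I_4(M\otimes M')+I_2\big((M+M^*)(M'+M'^*)\big). \tag{2.4}$$

For $g,h\in\mathbb H_\circ$ and $\varphi\in\mathbb L$, define

$$\langle\xi(\varphi),h\rangle\doteq W(J_h\varphi),\qquad B(t)\doteq\xi(\mathbf 1_{[0,t]}),\qquad \langle\mathfrak Z,g\otimes h\rangle\doteq I_2(J_gJ_h^*). \tag{2.5}$$

If $\{g_i\}\subset\mathbb H_\circ$ is an orthonormal basis of $\mathbb H$, then $\sum_iJ_{g_i}^*J_{g_i}=\int\gamma(t)^2Q_t\,\nu(dt)$, which is Hilbert–Schmidt by (A1). Thus (2.5) defines random elements $\xi(\varphi)\in\mathbb H$ and $\mathfrak Z\in\mathbb H\otimes\mathbb H$, and $\mathrm E\|\xi(\varphi)\|^2\le K\|\varphi\|^2$. In particular, the Gaussian process $B$ has a continuous version, and $\xi(\varphi)=\int\varphi\,dB$.

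The kernel of $J_gJ_h^*$ is $\int_0^1k_g(v-x)\otimes k_h(v-y)\,dv$. So $\mathfrak Z$ is the limit constructed by Düker and Zoubouloglou (2025), written without diagonalizing $T$. Lemma A.2 confirms that (2.5) is the coupling of $B$ and $\mathfrak Z$ that arises from (1.2).

### *2.3 Quadratic forms*

For a bounded operator $A$ on $\mathbb L$ and $g,h\in\mathbb H_\circ$, set

$$Z_A(g,h)\doteq I_2(J_gAJ_h^*),\qquad\text{so that}\qquad\|Z_A(g,h)\|_{L^2(\Omega)}\le\sqrt2\,\|J_g\|_4\|A\|\,\|J_h\|_4. \tag{2.6}$$

The variables $Z_I(g,h)$ are the entries of $\mathfrak Z$, while

$$Z_{\varphi\otimes\psi}(g,h)=\langle\xi(\varphi),g\rangle\langle\xi(\psi),h\rangle-\langle J_g\varphi,J_h\psi\rangle. \tag{2.7}$$

Let $\{e_k\}$ be any orthonormal basis of $\mathbb L$, and let $P_m$ be the projection onto its first $m$ elements. Since $\|J_hP_m-J_h\|_4\to0$, we have, in $L^2(\Omega)$,

$$Z_A(g,h)=\lim_{m\to\infty}Z_{P_mAP_m}(g,h),\qquad\text{and in particular}\qquad Z_I(g,h)=\sum_{k\ge1}Z_{e_k\otimes e_k}(g,h). \tag{2.8}$$

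## 3 Main Results

By (2.8), $\mathfrak Z$ is a sum of centered rank-one operators, one for each element of an arbitrary basis. Our first result says that a point of essential spectrum singles out a basis in which every summand can be recovered from the sum.

**Theorem 3.1 (Recovery of the modes).** *Suppose (A1)–(A2), and let $a\in\Lambda$. Then*

$$\sigma(\mathfrak Z)=\bigvee_{k\ge1}\sigma\big(\pm\xi(e^a_k)\big).$$

To recover the relative signs, we use the following condition.

**(A3)** Either $\Lambda$ has at least two points, or $\Lambda\neq\emptyset$ and $C$ has finite rank.

Let $\check B(t)\doteq B(1)-B(1-t)$. This is the limit of the partial sums when the sample is read backwards.

**Theorem 3.2 (Recovery of the path).** *Suppose (A1)–(A3).*

*(i) If $TC\ne CT$, then $\sigma(\mathfrak Z)=\sigma(\pm B)$. The conditional law of $B$ given $\mathfrak Z$ is almost surely uniform on $\{B,-B\}$.*

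*(ii) If $TC=CT$, the conditional law of $B$ given $\mathfrak Z$ is almost surely uniform on the four distinct paths $B,-B,\check B,-\check B$.*

**Remark 3.3.** Part (i) applies whenever $T$ has no orthonormal basis of eigenvectors. Indeed, $\Pi$ then has a continuous part, so $\Lambda$ is infinite. If $TC=CT$ held, (A2) would make $C$ injective, and $T$ could be diagonalized on each of the finite-dimensional eigenspaces of $C$.

In particular, let $T$ be multiplication by a memory function $d$ whose level sets are null. No restriction of $T$ has an eigenvector, so $\sigma(\mathfrak Z)=\sigma(\pm B)$ for every $C\ne0$ satisfying (A1).

The next result shows that one point of $\Lambda$ does not suffice in Theorem 3.2 without a condition on $C$. It also shows that both theorems need infinite dimensions.

**Proposition 3.4.** *Suppose (A1)–(A2), and let $h\in\mathbb H_\circ\setminus\{0\}$.*

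*(i) If $T=aI$, the signs of $\langle\xi(e_k^a),h\rangle$, $k\ge1$, are i.i.d. uniform and independent of $\mathfrak Z$.*

*(ii) If $\dim\mathbb H<\infty$, there is no orthonormal basis $\{e_k\}$ of $\mathbb L$ for which all $|\langle\xi(e_k),h\rangle|$ are $\sigma(\mathfrak Z)$-measurable.*

We now return to the sample. Both $B_N(1)$ and $\mathfrak Z_N$ are invariant under permutations of $X_1,\dots,X_N$. For i.i.d. data, such statistics would carry no information about the order of the observations.

**Corollary 3.5.** *Suppose (A1)–(A3) and $TC\ne CT$. Let $h\in\mathbb H_\circ\setminus\{0\}$ and $\delta>0$. There exist $g_1,\dots,g_m\in\mathbb H_\circ$ and a continuous map $\Phi:\mathbb R^{1+m^2}\to\mathcal C[0,1]$, depending only on $(T,C,h,\delta)$, such that*

$$\limsup_{N\to\infty}\mathrm P\Big(\big\|\langle B_N(\cdot),h\rangle-\Phi\big(\langle B_N(1),h\rangle,\ (\langle\mathfrak Z_N,g_i\otimes g_j\rangle)_{i,j\le m}\big)\big\|_\infty\ge\delta\Big)\le\delta .$$

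Finally, the Rosenblatt process $\{\mathfrak Z(t)\}_{t\in[0,1]}$ has entries $Z_A(g,h)$, where $A$ is multiplication by $\mathbf 1_{[0,t]}$.

**Corollary 3.6.** *Suppose (A1)–(A3) and $TC\ne CT$. For $0\le s\le t\le 1$, the variable $\mathfrak Z(s)$ is $\sigma(\mathfrak Z(t))$-measurable. In particular, this Rosenblatt process is Markov.*

## 4 Riesz Operators on an Interval

We first describe the eigenfunctions near an endpoint. Simplicity of the eigenvalues is deduced from a Pohozaev-type identity, as in Kwaśnicki's (2023) argument for the fractional Laplacian.

**Lemma 4.1.** *Let $a\in(1/4,1/2)$. The eigenvalues of $Q_a$ are simple. Every eigenfunction $e$ is continuous and either even or odd, and $x^{-2a}(e(x)-e(0))$ has a finite nonzero limit as $x\downarrow0$.*

*Proof:* Put $\alpha=2a$, and let $Q$ be the operator with kernel $|x-y|^{\alpha-1}$. Since $\alpha>1/2$, it maps $\mathbb L$ boundedly into $\mathcal C[0,1]$. Let $Qe=\mu e$, where $\mu>0$. Then $e$ is continuous.

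For $t<1$, set $e_t(x)\doteq e(x/t)\mathbf 1_{[0,t]}(x)$. By scaling, $Qe_t=t^\alpha\mu e_t$ on $[0,t]$. Since $\langle e,Qe_t\rangle=\mu\langle e,e_t\rangle$, it follows that

$$\mu(1-t^\alpha)\langle e,e_t\rangle=\int_t^1e(x)\,Qe_t(x)\,dx .$$

As $t\uparrow1$, we have $e_t\to e$ in $\mathbb L$, so $Qe_t\to\mu e$ uniformly. Dividing by $1-t$ and passing to the limit gives $e(1)^2=\alpha\|e\|^2$. Thus evaluation at $1$ is injective on each eigenspace, and the eigenvalues are simple. As $Q$ commutes with $R$, each eigenfunction is even or odd. In particular, $e(0)\ne0$.

Finally,

$$\mu\,\frac{e(x)-e(0)}{x^\alpha}=\int_0^{1/x}\big(|1-y|^{\alpha-1}-y^{\alpha-1}\big)e(xy)\,dy .$$

Because $\alpha<1$, the function in parentheses is integrable on $(0,\infty)$, with integral $1/\alpha$. The right side therefore tends to $e(0)/\alpha$. ∎

We use Theorem 2.3 of Chigansky and Kleptsyna (2018), with Hurst index $a+1/2$. It states that, for a suitable choice of signs and uniformly in $x\in[0,1]$,

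$$e_n^a(x)=\sqrt2\sin\Big(\omega_nx+\frac{(1+a)\pi}{4}\Big)+\int_0^\infty p_a(u)\big(e^{-x\omega_nu}-(-1)^ne^{-(1-x)\omega_nu}\big)du+O(n^{-1}).$$

Here $\omega_n=(n-\frac{1+a}2)\pi+O(n^{-1})$, and $p_a$ is an explicit integrable function. The integral term tends to zero in $\mathbb L$ by dominated convergence. Hence

$$e_n^a(x)=\sqrt2\sin\Big(\big(n-\tfrac{1+a}{2}\big)\pi\big(x-\tfrac12\big)+\tfrac{n\pi}{2}\Big)+o(1)\quad\text{in }\mathbb L. \tag{4.1}$$

**Proposition 4.2.** *Let $1/4<a<b<1/2$. The norm-closed algebra generated by $Q_a$ and $Q_b$ contains $\varphi\otimes\psi$ whenever $\varphi,\psi\in\mathbb L$ are both even or both odd.*

*Proof:* Form a bipartite graph with vertices $e_n^a$ and $e_m^b$, joining two vertices when they are not orthogonal. With $\vartheta\doteq(b-a)\pi/4$, formula (4.1) gives

$$\lim_{n\to\infty}\langle e^a_{n+2j},e^b_n\rangle=\frac{\sin\vartheta}{\vartheta+j\pi}\ne0,\qquad j=0,1 .$$

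So $e^b_n$ is joined to both $e_n^a$ and $e^a_{n+2}$ for all large $n$. The graph therefore has at most two infinite components.

There is no finite component. Such a component would contain some $e_n^a$, since every vertex has a neighbor. This $e_n^a$ would be a finite linear combination of the $e_m^b$. Lemma 4.1 for $b$ would then give $e_n^a(x)-e_n^a(0)=O(x^{2b})$, contradicting Lemma 4.1 for $a$.

No edge joins an even function to an odd one, and both kinds occur. Hence the components are exactly the two parity classes.

By simplicity of the eigenvalues, the algebra contains the projections $e_n^a\otimes e_n^a$ and $e_m^b\otimes e_m^b$. Their product along a path from $e_j^a$ to $e_k^a$ is a nonzero multiple of $e_j^a\otimes e_k^a$. Linear combinations and limits give the claim. ∎

## 5 Proofs of Main Results

### *5.1 Products of entries*

Define

$$\mathcal M\doteq\{A:\ Z_A(g,g')\text{ is }\sigma(\mathfrak Z)\text{-measurable for all }g,g'\in\mathbb H_\circ\}.$$

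By (2.6), this is a norm-closed linear space of operators on $\mathbb L$, and it contains $I$. Call $b\in(1/4,1/2)$ *admissible* if $\mathcal MQ_b\subset\mathcal M$. Then $\mathcal M$ contains the norm-closed algebra generated by all $Q_b$ with $b$ admissible. The following is the key step.

**Proposition 5.1.** *Every $a\in\Lambda$ is admissible. If $C$ has finite rank, so is every point in a neighborhood of $a$.*

*Proof:* Fix $c>0$ with $[a-c,a+c]\subset(1/4,1/2)$.

*Step 1: Choice of the shared index.* On the infinite-dimensional space $\Pi([a-c/2,a+c/2])\mathbb H$, put $D\doteq aI-T$ and $Gh\doteq(\operatorname{Re}F_h(1),\operatorname{Im}F_h(1))\in\mathbb H\oplus\mathbb H$. Then

$$f_h(u)\doteq Ge^{uD}h=e^{au}\big(\operatorname{Re}F_h(e^u),\operatorname{Im}F_h(e^u)\big), \tag{5.1}$$

and $h\mapsto f_h$ is injective by (2.3). Apply Lemma A.1 to the complexifications of the real operators $D$ and $G$. It provides $\theta\in(-c,c)$ and vectors $h_n=h_{n,1}+ih_{n,2}$, with $h_{n,l}\in\mathbb H_\circ$. Set

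$$b\doteq a-\theta,\qquad J_{n,l}\doteq J_{h_{n,l}},\qquad\Theta_n\doteq\sum_{l=1}^2J_{n,l}^*J_{n,l},\qquad\rho_n\doteq\sum_{l=1}^2\|F_{h_{n,l}}\|^2 .$$

The function $\rho_n$ is symmetric about the origin, and $\rho_n(e^u)=e^{-2au}\|f_{h_n}(u)\|^2$. By (A.1), there are $\delta_n\to0$ such that

$$\big|\rho_n(\lambda)-|\lambda|^{-2b}\big|\le\delta_n\big(|\lambda|^{-2(a-c)}+|\lambda|^{-2(a+c)}\big).$$

With $\bar Q\doteq Q_{a-c}+Q_{a+c}$, formula (2.2) gives $-\delta_n\bar Q\le\Theta_n-Q_b\le\delta_n\bar Q$. Since $Q_b\le\bar Q$, we obtain

$$\|\Theta_n-Q_b\|\to0,\qquad J_{n,l}^*J_{n,l}\le K\bar Q,\qquad\sup_n\|J_{n,l}\|_4<\infty. \tag{5.2}$$

*Step 2: $J_{n,l}^*\to0$ strongly.* By (A.1) and (5.1), $F_{h_{n,l}}\to0$ weakly in $L^2$ on every compact subset of $\mathbb R\setminus\{0\}$. For fixed $\varphi$, the sequence $J_{n,l}\varphi$ is bounded and has Fourier transform $\widehat\varphi F_{h_{n,l}}$. It therefore tends weakly to zero in $\mathfrak H$. With $P_m$ as in Section 2.3 and $f\in\mathfrak H$, (5.2) gives

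$$\|J_{n,l}^*f\|\le\|P_mJ_{n,l}^*f\|+K\|\bar Q^{1/2}(I-P_m)\|\,\|f\| .$$

The first term tends to zero as $n\to\infty$. The second is small for large $m$, because $\bar Q$ is compact.

*Step 3: The weak limit.* Let $A\in\mathcal M$ and $g,g'\in\mathbb H_\circ$. The variable

$$Y_n\doteq\sum_{l=1}^2Z_A(g,h_{n,l})\,Z_I(h_{n,l},g')$$

is $\sigma(\mathfrak Z)$-measurable. Apply (2.4) with $M_{n,l}\doteq J_gAJ_{n,l}^*$ and $M'_{n,l}\doteq J_{n,l}J_{g'}^*$. By (5.2), all the resulting kernels are bounded in their Hilbert space norms. Weak convergence can therefore be tested on elementary tensors.

By Step 2, $M_{n,l}\to0$ weakly, and hence $M_{n,l}\otimes M'_{n,l}\to0$ weakly. Each of the three products

$$M_{n,l}^*M'_{n,l},\qquad M_{n,l}M_{n,l}'^*,\qquad M_{n,l}^*M_{n,l}'^*$$

begins with $J_{n,l}$ or ends with $J_{n,l}^*$. These also tend weakly to zero by Step 2. The remaining term satisfies

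$$\sum_{l=1}^2M_{n,l}M'_{n,l}=J_gA\Theta_nJ_{g'}^*\longrightarrow J_gAQ_bJ_{g'}^*$$

in Hilbert–Schmidt norm.

Since $I_2$ and $I_4$ are bounded linear maps, $Y_n-\mathrm EY_n\to Z_{AQ_b}(g,g')$ weakly in $L^2(\Omega)$. The $\sigma(\mathfrak Z)$-measurable variables form a weakly closed subspace. Thus $AQ_b\in\mathcal M$, and $b$ is admissible.

We have found an admissible $b$ within distance $c$ of $a$, for every small $c$. Since $\mathcal M$ is norm-closed and $b\mapsto Q_b$ is continuous, $a$ is admissible. If $C$ has finite rank, then so does $G$, and Lemma A.1 allows every $\theta\in(-c,c)$. ∎

### *5.2 Proof of Theorem 3.1*

By Proposition 5.1, $\mathcal M$ contains the closed algebra generated by $Q_a$. By Lemma 4.1, that algebra contains each $e_k^a\otimes e_k^a$. Formula (2.7) now gives $\sigma(\pm\xi(e_k^a))\subset\sigma(\mathfrak Z)$. The reverse inclusion follows from (2.8). ∎

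### *5.3 Proof of Theorem 3.2*

We first decide when the direction of time can be read from the path. For reversibility criteria in finite dimensions, see Didier and Pipiras (2011).

**Lemma 5.2.** *If $TC=CT$, then $\check B$ and $B$ have the same law. If $TC\ne CT$, there are a Borel function $\Psi$ on $\mathcal C([0,1];\mathbb H)$ and constants $q\neq\check q$ such that $\Psi(\pm B)=q$ and $\Psi(\pm\check B)=\check q$ almost surely.*

*Proof:* We have $\int\varphi\,d\check B=\xi(R\varphi)$ and $\widehat{R\varphi}(\lambda)=e^{i\lambda}\widehat\varphi(-\lambda)$. Hence replacing $(\varphi,\psi)$ by $(R\varphi,R\psi)$ in (2.2) replaces $\rho_{g,h}$ by its complex conjugate. If $TC=CT$, then $\rho_{g,h}$ is real, which proves the first claim.

Conversely, suppose that

$$\langle J_g\varphi,J_h\psi\rangle=\langle J_gR\varphi,J_hR\psi\rangle \tag{5.3}$$

for all step functions $\varphi,\psi$ and all $g,h\in\mathbb H_\circ$. By continuity, it holds for all $\varphi,\psi\in\mathbb L$. The Fourier transform of the tempered distribution $\operatorname{Im}\rho_{g,h}$ then vanishes on $(-1,1)$. Since $\rho_{g,h}(t\lambda)=\rho_{t^{-T}g,\,t^{-T}h}(\lambda)$ for every $t>0$, it vanishes on all of $\mathbb R$. So $\rho_{g,h}(1)$ is real for all $g,h$, which means that

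$$e^{i\pi T/2}Ce^{-i\pi T/2}=e^{-i\pi T/2}Ce^{i\pi T/2}.$$

Thus $C$ commutes with $e^{i\pi T}$. As $t\mapsto e^{i\pi t}$ is injective on $[1/4,1/2]$, it commutes with $T$.

If $TC\ne CT$, we can therefore fix $\varphi,\psi,g,h$ for which the two sides of (5.3) are distinct numbers $q$ and $\check q$. Put

$$\varphi_j(v)\doteq\varphi\big(\tfrac12+2^j(v-\tfrac12)\big),\qquad g_j\doteq2^{j/2}\,2^{jT}g,$$

and define $\psi_j,h_j$ in the same way. Let $V$ be the unitary operator $Vf(x)\doteq\sqrt2f(\frac12+2(x-\frac12))$ on $\mathfrak H$. A change of variables gives $J_{g_j}\varphi_j=V^jJ_g\varphi$ and $J_{g_j}R\varphi_j=V^jJ_gR\varphi$.

Since $V^j\to0$ weakly, the stationary Gaussian sequence $(W(V^jf),W(V^jf'))_{j\ge1}$ is ergodic for all $f,f'\in\mathfrak H$. By the ergodic theorem,

$$\Psi(\omega)\doteq\limsup_{n\to\infty}\frac1n\sum_{j=1}^n\Big\langle\int\varphi_j\,d\omega,\,g_j\Big\rangle\Big\langle\int\psi_j\,d\omega,\,h_j\Big\rangle$$

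has the required properties. The integrals here are finite sums of increments of $\omega$. ∎

We now prove the theorem. Put

$$B_\pm(t)\doteq\tfrac12\big(B(t)\pm\check B(t)\big)=\xi\big(\tfrac12(I\pm R)\mathbf 1_{[0,t]}\big).$$

By (A3) and Proposition 5.1, there are two distinct admissible points. Proposition 4.2 and (2.7) show that $\sigma(\mathfrak Z)$ contains $\sigma(\pm B_+)$ and $\sigma(\pm B_-)$.

Conversely, the functions $(I+R)\mathbf 1_{[0,t]}$ span a dense subspace of the even functions, and the functions $(I-R)\mathbf 1_{[0,t]}$ do the same for the odd functions. Applying (2.8) to a basis of even and odd functions shows that $\mathfrak Z$ is measurable with respect to $\sigma(\pm B_+)\vee\sigma(\pm B_-)$.

Fix $h_0\in\mathbb H_\circ\setminus\{0\}$, and let $s_\pm$ be the sign of $\langle B_\pm(1/2),h_0\rangle$. These two Gaussian variables are nondegenerate by (2.3). We have shown that

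$$\sigma(\mathfrak Z)=\sigma(\pm B_+)\vee\sigma(\pm B_-)=\sigma(s_+B_+,\ s_-B_-). \tag{5.4}$$

Suppose that $TC=CT$. By Lemma 5.2, $(B_+,-B_-)$ has the same law as $(B_+,B_-)$. The jointly Gaussian processes $B_+$ and $B_-$ are therefore independent. Both are symmetric, so $(s_+,s_-)$ is uniform on $\{\pm1\}^2$ and independent of (5.4). The four paths $\pm B_+\pm B_-$ are $\pm B$ and $\pm\check B$. They are distinct because $B_\pm\ne0$. This proves (ii).

Suppose that $TC\ne CT$. The $\sigma(\mathfrak Z)$-measurable path $B^\circ\doteq s_+B_++s_-B_-$ equals $s_+B$ if $s_+=s_-$, and equals $s_+\check B$ otherwise. By Lemma 5.2, the events $\{s_+=s_-\}$ and $\{\Psi(B^\circ)=q\}$ agree almost surely. Hence $s_+s_-$ is $\sigma(\mathfrak Z)$-measurable, and so is

$$s_+B=s_+B_++(s_+s_-)\,s_-B_- .$$

Together with (5.4), this gives $\sigma(\mathfrak Z)=\sigma(s_+B)=\sigma(\pm B)$. By symmetry of $B$, the sign $s_+$ is uniform and independent of $s_+B$. This proves (i). ∎

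### *5.4 Proofs of Proposition 3.4 and the corollaries*

*Proof of Proposition 3.4:* (i) Here $\rho_{g,g'}(\lambda)=\gamma(a)^2\langle Cg,g'\rangle|\lambda|^{-2a}$. By (2.2), the symmetric variables $\xi(e_k^a)$ are independent. The signs in question are thus i.i.d. uniform and independent of $\bigvee_k\sigma(\pm\xi(e_k^a))$. This $\sigma$-field contains $\sigma(\mathfrak Z)$ by (2.8).

(ii) Let $p=\dim\mathbb H$ and $m=p^2+1$. The Gaussian vector $\zeta\doteq(W(J_he_k))_{k\le m}$ is nondegenerate by (2.3). It is independent of the restriction $W'$ of $W$ to the orthogonal complement of $\{J_he_k\}_{k\le m}$. Moreover, $\mathfrak Z$ is a polynomial in $\zeta$ with $\sigma(W')$-measurable coefficients.

Suppose that all $|\zeta_k|$ were functions of $\mathfrak Z$. Fixing a typical value of $W'$, we would obtain a polynomial map $\mathbb R^m\to\mathbb R^{p^2}$ that is injective on a subset of full measure of $(0,\infty)^m$. Near a point of this orthant where the differential has maximal rank, the map is, in suitable smooth coordinates, a projection onto fewer than $m$ coordinates. By Fubini's theorem, a measurable set on which such a projection is injective is null. This is a contradiction. ∎

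*Proof of Corollary 3.5:* Let $\{g_i\}\subset\mathbb H_\circ$ be an orthonormal basis of $\mathbb H$. By Theorem 3.2(i), $B$ is a measurable function of $\langle B(1),h\rangle$ and the countably many entries $\langle\mathfrak Z,g_i\otimes g_j\rangle$.

Approximate $\langle B,h\rangle$ by its polygonal interpolation on a fine grid. By martingale convergence and the density of continuous functions in $L^2$, each grid value is an $L^2$-limit of continuous functions of finitely many of these variables. This yields $m$ and $\Phi$ for which the stated event, with $(B,\mathfrak Z)$ in place of $(B_N,\mathfrak Z_N)$, has probability at most $\delta$. The law of $(B,\mathfrak Z)$ depends only on $(T,C)$. The event is given by a closed set, so Lemma A.2 and the portmanteau theorem complete the proof. ∎

*Proof of Corollary 3.6:* By (2.7) and (2.8), every $Z_A(g,h)$ is $\sigma(\pm B)$-measurable. Theorem 3.2(i) therefore gives the claim for $t=1$. For $0<t<1$, a dilation of $W$ shows that the families $\langle\mathfrak Z(tr),g\otimes h\rangle$ and $\langle\mathfrak Z(r),t^Tg\otimes t^Th\rangle$, indexed by $r\in[0,1]$ and $g,h\in\mathbb H_\circ$, have the same law. Since $t^T$ is a bijection of $\mathbb H_\circ$, the general case follows. ∎

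## 6 Some Open Questions

**Question 1.** Suppose that $\Lambda=\{a\}$ and that $C$ has infinite rank. Theorem 3.1 identifies $\sigma(\mathfrak Z)$, but for $T\ne aI$ it does not say which relative signs are determined. Does the conclusion of Theorem 3.2 hold whenever $T-aI$ is not Hilbert–Schmidt?

**Question 2.** Our arguments do not use essential spectrum at the endpoints $1/4$ and $1/2$. Can these points take the place of points of $\Lambda$?

**Question 3.** The map $\Phi$ in Corollary 3.5 is not explicit and requires knowledge of $T$ and $C$. How many entries are needed for a given accuracy, and what is the best rate in $N$?

## Appendix A: Some Technical Results

Approximate eigenvectors of $T$ do not directly provide the indices needed in Proposition 5.1. Since $S$ is compact, the error term may dominate once $S$ has been applied. The following lemma avoids this difficulty by working with the functions $f_h$ themselves. It is in the spirit of Lax's (1957) study of translation-invariant spaces with an interior compactness property.

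**Lemma A.1.** *Let $\mathbb E,\mathbb K$ be separable complex Hilbert spaces with $\dim\mathbb E=\infty$. Let $D$ be self-adjoint on $\mathbb E$ with $\|D\|<c$, and let $G:\mathbb E\to\mathbb K$ be bounded. Put $f_h(u)\doteq Ge^{uD}h$ and $\mathcal K\doteq L^2(\mathbb R,e^{-2c|u|}du;\mathbb K)$, and suppose that $h\mapsto f_h$ is injective. Then there exist $\theta\in(-c,c)$ and $h_n\in\mathbb E$ such that*

$$f_{h_n}\to0\text{ weakly in }\mathcal K,\qquad\sup_{u\in\mathbb R}e^{-c|u|}\Big|\|f_{h_n}(u)\|-e^{\theta u}\Big|\to0. \tag{A.1}$$

*If $G$ has finite rank, such a sequence exists for every $\theta\in(-c,c)$.*

*Proof:* Let $\mathcal V$ be the closure of $\{f_h:h\in\mathbb E\}$ in $\mathcal K$. Let $\mathcal A$ be the closure in $\mathcal V$ of the operator $f_h\mapsto f_h'=f_{Dh}$. It is closed and densely defined. Every $f$ in its domain is locally absolutely continuous, with $\mathcal Af=f'$. Write $\Sigma\doteq\{z\in\mathbb C:|\operatorname{Re}z|<c\}$.

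*Step 1: A sufficient condition.* Call $\theta\in(-c,c)$ *good* if there are $z_n$ with $\operatorname{Re}z_n=\theta$, and unit vectors $f_n$ in the domain of $\mathcal A$, such that $f_n\to0$ weakly and $r_n\doteq(\mathcal A-z_n)f_n\to0$ in norm. We show that (A.1) holds for every good $\theta$.

By the definition of $\mathcal A$, we may take $f_n=f_{h_n}$. Variation of constants gives

$$e^{-c|u|}\big\|f_n(u)-e^{z_nu}f_n(0)\big\|\le\int_{\mathbb R}e^{-(c-|\theta|)|u-s|}\,e^{-c|s|}\|r_n(s)\|\,ds. \tag{A.2}$$

By Young's inequality, the right side tends to zero both uniformly and in $L^2(du)$. Convergence in $L^2$ and $\|f_n\|_{\mathcal K}=1$ show that $\|f_n(0)\|$ has a positive limit. After dividing $h_n$ by this limit, uniform convergence gives (A.1).

*Step 2: A good point exists.* We use three standard facts about closed, densely defined operators on a Hilbert space (Kato, 1976, Chapter IV, §5).

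* (a) Unless $\mathcal A-z$ has closed range and finite-dimensional kernel, there is an orthonormal sequence $f_n$ with $(\mathcal A-z)f_n\to0$.
* (b) The index of $\mathcal A-z$ is locally constant where this operator is semi-Fredholm.
* (c) If $\mathcal A-z$ is Fredholm on a connected open set and invertible at one of its points, then the spectrum of $\mathcal A$ in that set consists of isolated points with finite-rank Riesz projections.

If a sequence as in (a) exists for some $z\in\Sigma$, then $\operatorname{Re}z$ is good. This cannot happen when $G$ has finite rank. Indeed, by (A.2) the orthonormal sequence would approach the finite-dimensional space $\{u\mapsto e^{zu}y:y\in G\mathbb E\}$.

It remains to treat the case in which $\mathcal A-z$ has closed range and finite-dimensional kernel for every $z\in\Sigma$. We show that every $\theta\in(-c,c)$ is then good.

By (b), the index has a constant value $\iota$ on $\Sigma$. Let $z\in\Sigma$ lie outside the spectrum of $D$. The range of $\mathcal A-z$ contains every $f_h$, so it equals $\mathcal V$. Hence $0\le\iota<\infty$.

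Suppose that $\iota=0$. Then every such $z$ belongs to the resolvent set of $\mathcal A$, and

$$(z-\mathcal A)^{-1}f_h=f_{(z-D)^{-1}h}.$$

Integrate over a circle $|z|=r$ with $\|D\|<r<c$. The resulting Riesz projection fixes every $f_h$, and it has finite rank by (c). This contradicts $\dim\mathbb E=\infty$.

Thus $\iota\ge1$, and every $z\in\Sigma$ is an eigenvalue of $\mathcal A$. Given $\theta$, choose unit eigenvectors for $z_n=\theta+in$. They have the form $f_n(u)=e^{(\theta+in)u}y_n$, with $\|y_n\|$ independent of $n$. By the Riemann–Lebesgue lemma for Bochner integrals, $f_n\to0$ weakly. So $\theta$ is good. ∎

The last lemma identifies the joint limit of the statistics in (1.2). It uses the standard step-kernel approximation, as in Giraitis, Koul and Surgailis (2012, Section 14.3) and Düker and Zoubouloglou (2025).

**Lemma A.2.** *For $h,g_1,\dots,g_m\in\mathbb H_\circ$, in $\mathcal C[0,1]\times\mathbb R^{m^2}$,*

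$$\big(\langle B_N,h\rangle,\ (\langle\mathfrak Z_N,g_i\otimes g_j\rangle)_{i,j}\big)\xrightarrow{d}\big(\langle B,h\rangle,\ (\langle\mathfrak Z,g_i\otimes g_j\rangle)_{i,j}\big).$$

*Proof:* Choose one interval $[a_1,a_2]$ for all the given vectors. Let $\eta_j:\overline{S\mathbb H}\to L^2(\Omega)$ be the isometry with $\eta_j(Sg)=\langle\varepsilon_j,g\rangle$, and let $\Delta_j\doteq((j-1)/N,j/N]$. For square integrable kernels with values in $\overline{S\mathbb H}$ and in its tensor square, respectively, put

$$W_N(f)\doteq\sum_j\eta_j\Big(\sqrt N\int_{\Delta_j}f\Big),\qquad I_{2,N}(M)\doteq\sum_{i\ne j}(\eta_i\otimes\eta_j)\Big(N\int_{\Delta_i\times\Delta_j}M\Big).$$

Their $L^2(\Omega)$-norms are at most $\|f\|$ and $\sqrt2\|M\|$.

Let $f=\mathbf 1_\Delta Sg$ and $f'=\mathbf 1_{\Delta'}Sg'$, where $\Delta,\Delta'$ are disjoint compact intervals. Then $I_{2,N}(f\otimes f')=W_N(f)W_N(f')$ for large $N$. Such kernels span dense subspaces. The multivariate central limit theorem and the norm bounds therefore give

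$$\big(W_N(f_N),I_{2,N}(M_N)\big)\xrightarrow{d}\big(W(f),I_2(M)\big), \tag{A.3}$$

jointly for finitely many sequences $f_N\to f$ and $M_N\to M$ in $L^2$.

For $v\in\Delta_n$ and $x\in\Delta_j$, set $k_g^N(v,x)\doteq k_g((n-j+1)/N)$. Then $k_g^N(v,x)\to k_g(v-x)$ for $v\ne x$, and $\|k_g^N(v,x)\|\le K\kappa(v-x)$. From (1.1) and (1.2),

$$\langle B_N(t),h\rangle=W_N\Big(\int_0^tk_h^N(v,\cdot)\,dv\Big),\qquad\langle\mathfrak Z_N,g\otimes g'\rangle=I_{2,N}\Big(\int_0^1k_g^N(v,\cdot)\otimes k_{g'}^N(v,\cdot)\,dv\Big)+d_N,$$

where $d_N$ is the centered diagonal part. By (2.1) and dominated convergence, the two kernels converge in $L^2$ to those in (2.5).

The remainder $d_N$ is a sum of independent centered terms. Before centering, the $j$th term is bounded by $Kw_j\|\varepsilon_j\|^2$, where

$$w_j\doteq N^{-2}\sum_{\max(1,j)\le n\le N}\kappa\big((n-j+1)/N\big)^2 .$$

We have $\sup_jw_j\le KN^{-2a_1}$ and $\sum_jw_j\le KN^{1-2a_1}$. Hence $\mathrm Ed_N^2\le KN^{1-4a_1}\to0$, and (A.3) gives convergence of the finite-dimensional distributions.

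Finally, (2.1) gives $\mathrm E\langle B_N(t)-B_N(s),h\rangle^2\le K|t-s|^{1+2a_1}$. Kolmogorov's criterion yields tightness. ∎
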